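# A Short Proof, and a Correction, of the Identifiability Theorem for Hierarchical Choquet Integrals

Claude

*Autonomous unpublished manuscript*

### Abstract

The parameters of a decision model can serve as an explanation only if they are determined by the scores that the model produces. Bresson, Cohen, Hüllermeier, Labreuche and Sebag (2021) stated such a result for hierarchical Choquet integrals: the score determines the tree, the fuzzy measures and the marginal utilities. As printed, their statement is false, because a node whose fuzzy measure takes only the values 0 and 1 can always be merged with its parent. We give a short, self-contained proof that this is the only exception. Under weaker hypotheses than theirs, two models with the same score have the same marginal utilities, and become identical once such nodes are merged. The proof rests on two explicit formulas, one for the marginal utilities and one for the set of criteria below a node.

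## 1 Introduction

In multi-criteria decision aid, an alternative is commonly scored by converting each of its attributes into a utility and aggregating the results. A *utilitarian hierarchical Choquet integral* (UHCI) aggregates along a tree, with a Choquet integral at every internal node. An expert reads these nodes as intermediate concepts, so it matters whether another tree could have produced the same scores. A class of models is *identifiable* when distinct members compute distinct functions.

The main result of Bresson et al. (2021, Theorem 3) asserts that UHCIs are identifiable under some regularity conditions and two structural assumptions, recalled in Section 5. Assumption H1 requires the children of each node to be connected by interactions. Assumption H2 requires each node to have at least two non-zero Möbius coefficients, which rules out a plain minimum. These assumptions are not sufficient.

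**Example 1.** With identity utilities on $[0,1]$, the models
$$\max(\max(a_1,a_2),a_3)\qquad\text{and}\qquad\max(a_1,\max(a_2,a_3))$$
compute the same function on different trees, and every criterion matters. Since $\max(s,t)=s+t-\min(s,t)$, each node has interacting children and three non-zero Möbius coefficients. Both models thus satisfy H1 and H2.

The printed statement therefore cannot be proved, and we establish its exact repair (Theorem 3). Call a node *Boolean* if its fuzzy measure takes only the values 0 and 1. The original conclusion holds whenever neither model has a Boolean node below the root. For all other pairs covered by the original hypotheses, it holds after these nodes are merged with their parents. Conversely, every model that meets those hypotheses and has such a node yields a counterexample (Corollary 1).

Two observations shorten the proof. First, each marginal utility is given by a formula in the score that makes no reference to the tree. This removes the case analysis on the utilities and all smoothness assumptions, and leaves a piecewise linear problem. Second, the set of criteria below a node is a connected component of a graph defined directly from the aggregation function. No reconstruction algorithm has to be designed or verified.

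After Sections 2 and 3 on earlier work and notation, Section 4 recovers the utilities and, given the tree, the fuzzy measures. Section 5 recovers the tree. Complete proofs are in Appendix A.

## 2 Related Work

The closest work is (Bresson et al. 2021), whose proof uses nine lemmas and two algorithms. We know of no different proof and of no earlier correction. We borrow two of its ideas: isolating a node by freezing the side branches at 0 or 1, and reading the hierarchy from the signs in the equations of the frontiers between linear pieces. We use none of its results. Its argument breaks at Lemma 9, which claims that the criteria below a node are connected by the relation of occurring in a common linear piece. This fails for a maximum, and also for some non-Boolean nodes (Example 2), so excluding Boolean nodes does not by itself repair that proof.

Decompositions of a single Choquet integral (Choquet 1953) into a hierarchy were studied by Sugeno, Fujimoto, and Murofushi (1995) and by Murofushi, Sugeno, and Fujimoto (1997). Choquet integrals with respect to 0–1 measures are the lattice polynomials (Murofushi and Sugeno 1993). The merging operation of Section 5.3 belongs to this line of work, and we claim no novelty for it. Uniqueness for non-hierarchical models is treated by Timonin (2016).

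Boundaries between linear regions also serve to identify ReLU networks (Rolnick and Kording 2020; Grillo and Montúfar 2026). Finally, the leaf sets of our tree are modules, in the sense of Gallai (1967), of the graph used in Section 5.2, although no result on modular decomposition is needed.

## 3 Formal Background

### 3.1 Choquet Integral

A *fuzzy measure* (FM) on a finite set $J$ is a map $\mu:2^J\to[0,1]$, non-decreasing for inclusion, with $\mu(\emptyset)=0$ and $\mu(J)=1$. It is *Boolean* if all its values lie in $\{0,1\}$. Its *Möbius coefficients* $m$ are defined by $\mu(S)=\sum_{R\subseteq S}m(R)$.

A linear order on $J$ gives each $c\in J$ the *weight* $w_c=\mu(S\cup\{c\})-\mu(S)$, where $S$ is the set of elements preceding $c$. The weights are non-negative and sum to 1. The order *sorts* $\mathbf b\in\mathbb R^J$ if the coordinates of $\mathbf b$ are non-increasing along it. The Choquet integral has three standard equivalent forms:
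$$C_\mu(\mathbf b)=\sum_{c\in J}w_c\,b_c\quad\text{for any order that sorts }\mathbf b,\tag{1}$$
$$C_\mu(\mathbf b)=\sum_{\emptyset\ne S\subseteq J}m(S)\min_{c\in S}b_c,\tag{2}$$
$$C_\mu(\mathbf b)=\int_0^1\mu(\{c:b_c\ge t\})\,dt\quad\text{for }\mathbf b\in[0,1]^J.\tag{3}$$
It is continuous and non-decreasing, it equals $\mu(S)$ at the indicator vector of $S$, and
$$C_\mu(\alpha\mathbf b+\beta\mathbf 1)=\alpha\,C_\mu(\mathbf b)+\beta\qquad(\alpha\ge0,\ \beta\in\mathbb R).\tag{4}$$

### 3.2 Hierarchical Choquet Integral

A *hierarchy* on $N=\{1,\dots,n\}$ is a tree with root $r$ and leaf set $N$, in which every internal node has at least two children. We write $V$ for the set of internal nodes, $\mathrm{Ch}(v)$ for the children of $v$, and $\mathrm{Lf}(k)$ for the leaves of the subtree rooted at $k$. The names of internal nodes are immaterial, so a hierarchy is determined by the family of sets $\mathrm{Lf}(k)$.

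Each $v\in V$ carries an FM $\mu_v$ on $\mathrm{Ch}(v)$, with Möbius coefficients $m_v$. Define functions on $\mathbb R^N$ by
$$\mathcal A_i(\mathbf a)=a_i\quad(i\in N),\qquad \mathcal A_v(\mathbf a)=C_{\mu_v}\big((\mathcal A_c(\mathbf a))_{c\in\mathrm{Ch}(v)}\big)\quad(v\in V),$$
and put $\mathcal A=\mathcal A_r$. Each $\mathcal A_k$ involves only the coordinates in $\mathrm{Lf}(k)$, and inherits continuity, monotonicity and property (4).

Together with *marginal utilities* $u_i:X_i\to[0,1]$, these data form a UHCI on $X=X_1\times\dots\times X_n$, with score
$$\mathcal F(\mathbf x)=\mathcal A(u_1(x_1),\dots,u_n(x_n)).$$

Let $\mathcal S_v=\{S\subseteq\mathrm{Ch}(v):m_v(S)\neq0\}$. Two distinct children of $v$ are *linked* if some member of $\mathcal S_v$ contains both. In particular, linked nodes are always siblings.

## 4 Identifiability with a Fixed Hierarchy

### 4.1 Assumptions

All models below are assumed to satisfy, for every $i\in N$:
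$$u_i(X_i)\text{ is dense in }[0,1],\tag{5}$$
$$\mathcal F\text{ depends on }x_i.\tag{6}$$

Condition (6) is assumption (12) of Bresson et al. Condition (5) follows from their assumptions (9)–(11), by which $u_i$ is a continuous function of an extended real variable with infimum 0 and supremum 1. As their frontier argument also requires, the models are compared over the whole range of that variable. (If the utilities took only the values 0 and 1, every model would agree with a single Choquet integral.) We do not need their assumption that $u_i$ is piecewise $C^1$.

For every child $c$ of a node $v$, condition (6) gives
$$\lambda_c:=\max_{S\subseteq\mathrm{Ch}(v)\setminus\{c\}}\big[\mu_v(S\cup\{c\})-\mu_v(S)\big]>0.\tag{7}$$
Indeed, otherwise $C_{\mu_v}$ would ignore its argument $c$ by (3), and $\mathcal F$ would ignore the attributes in $\mathrm{Lf}(c)$. In other words, *each child has positive weight in some order*.

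### 4.2 Main Result

For a node $k$, let $\Lambda_k>0$ be the product of the $\lambda_c$ over the non-root nodes $c$ of the path from $r$ to $k$, including $k$. A *context* of $k$ is a vector $\mathbf z\in\{0,1\}^{N\setminus\mathrm{Lf}(k)}$ that is constant on each subtree hanging off this path.

**Lemma 1.**

*(a) For each context $\mathbf z$ of $k$ there are $\alpha,\beta$ such that $\mathcal A(\mathbf a,\mathbf z)=\alpha\mathcal A_k(\mathbf a)+\beta$ for all $\mathbf a\in[0,1]^{\mathrm{Lf}(k)}$. For some context, $\alpha=\Lambda_k$.*

*(b) For each leaf $i$, the function $\mathcal A$ is $\Lambda_i$-Lipschitz in $a_i$.*

Consider the largest gain in score that can be obtained by switching attribute $i$ to the value $x_i$:
$$\Delta_i(x_i)=\sup_{\mathbf y\in X}\big[\mathcal F(x_i,\mathbf y_{-i})-\mathcal F(\mathbf y)\big].$$
Lemma 1 implies that this gain is proportional to $u_i(x_i)$.

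**Theorem 1.** *In every UHCI,*
$$u_i=\Delta_i/\sup\Delta_i.\tag{8}$$
*Two UHCIs with the same score therefore have the same marginal utilities and the same function $\mathcal A$ on $\mathbb R^N$, whatever their hierarchies. If their hierarchies coincide, so do their FMs.*

## 5 Full Identifiability

It remains to recover the tree from the piecewise linear function $\mathcal A$.

### 5.1 The Frontiers of the Aggregation Function

A hyperplane $H\subset\mathbb R^N$ is a *frontier* if $\mathcal A$ is non-differentiable throughout some non-empty relatively open subset of $H$. This notion depends only on the function $\mathcal A$.

A *ranking* $\sigma$ is a choice of a linear order on every set $\mathrm{Ch}(v)$. It gives each non-root node $c$ a weight $w_c^\sigma$, and defines linear forms
$$g_i^\sigma(\mathbf a)=a_i\quad(i\in N),\qquad g_v^\sigma=\sum_{c\in\mathrm{Ch}(v)}w_c^\sigma g_c^\sigma\quad(v\in V).$$
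For $i\in\mathrm{Lf}(k)$, the coefficient of $a_i$ in $g_k^\sigma$ is the product of the weights along the path from $k$ (excluded) to $i$. These coefficients are non-negative and sum to 1. We say that $\sigma$ *sorts* $\mathbf a$ if it sorts $(\mathcal A_c(\mathbf a))_{c\in\mathrm{Ch}(v)}$ for every $v$. In that case (1) gives $\mathcal A_k(\mathbf a)=g_k^\sigma(\mathbf a)$ for all $k$.

**Lemma 2.** *The frontiers are exactly the hyperplanes $\{g_c^\sigma=g_d^\sigma\}$, where $c,d$ are linked and $\sigma$ is a ranking.*

### 5.2 From the Frontiers to the Hierarchy

For $i,j\in N$, possibly equal, define
$$B(i,j)=\Big\{l\in N:\text{ some frontier has an equation }\textstyle\sum_p h_pa_p=0\text{ with }h_i>0,\ h_j>0,\ h_l<0\Big\}.$$
Let $G$ be the graph on $N$ that joins $i$ to each $l\in B(i,i)$. This relation is symmetric, since an equation can be negated. Both $B$ and $G$ depend only on $\mathcal A$.

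To describe them in terms of the tree, let $\partial k$ be the union of the sets $\mathrm{Lf}(d)$ over all nodes $d$ linked to $k$ or to an ancestor of $k$. This set is disjoint from $\mathrm{Lf}(k)$.

**Lemma 3.** *Let $k$ be the lowest common ancestor of the leaves $i$ and $j$. Call $(i,j)$* active *if $i=j$, or if some order on $\mathrm{Ch}(k)$ gives positive weight to both the child leading to $i$ and the child leading to $j$. Then $B(i,j)=\partial k$ if $(i,j)$ is active, and $B(i,j)=\emptyset$ otherwise.*

We now use the first structural assumption of Bresson et al.

**Assumption H1.** For every $v\in V$, the links make $\mathrm{Ch}(v)$ a connected graph.

Under H1, deleting $\partial k$ from $G$ leaves $\mathrm{Lf}(k)$ as a connected component. This gives our second formula.

**Theorem 2.** *Let $K(i,j)$ be the connected component of $i$ in the graph obtained from $G$ by deleting the vertices of $B(i,j)$. Under H1,*
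$$\{\mathrm{Lf}(k):k\in V\setminus\{r\},\ \mu_k\text{ not Boolean}\}=\{K(i,j):i\neq j,\ B(i,j)\neq\emptyset\}.\tag{9}$$

**Example 2.** Let node 5 aggregate criteria 1, 2, 3, and let the root 6 aggregate nodes 4 and 5:
$$a_5=\tfrac12a_1+\tfrac12\min(a_1,a_2)+\min(a_2,a_3)-\min(a_1,a_2,a_3),\qquad a_6=\tfrac12a_4+\tfrac12\min(a_4,a_5).$$
Thus $a_5$ is $(a_1+a_2)/2$ when $a_1\ge a_2$, and the median of $a_1,a_2,a_3$ otherwise. Neither node is Boolean, and H1 holds. The frontiers are the six hyperplanes $a_p=a_q$ with $1\le p<q\le4$, together with $a_1+a_2=2a_4$. Hence $G$ is complete, $B(1,2)=\{4\}$, and $K(1,2)=\{1,2,3\}=\mathrm{Lf}(5)$.

No linear piece of $a_5$ contains $a_3$ together with another variable. For this reason, Algorithm 2 of Bresson et al. returns the incorrect partition $\{1,2\},\{3\},\{4\}$.

### 5.3 Boolean Nodes

Formula (9) misses only the Boolean nodes below the root. We therefore replace the second assumption of Bresson et al., H2, by H2\*.

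**Assumption H2.** $|\mathcal S_v|\ge2$ for every $v\in V$.

**Assumption H2\*.** No $v\in V\setminus\{r\}$ has a Boolean FM.

Let $c$ be a Boolean node with parent $v$. To *merge* $c$ is to delete it, attach its children to $v$, and replace $\mu_v$ by
$$\nu(R\cup Q)=\mu_v(R)+\mu_c(Q)\big[\mu_v(R\cup\{c\})-\mu_v(R)\big],\tag{10}$$
where $R\subseteq\mathrm{Ch}(v)\setminus\{c\}$ and $Q\subseteq\mathrm{Ch}(c)$.

**Lemma 4.** *Merging yields a UHCI with the same score. It preserves H1, and it preserves H2.*

### 5.4 Main Result

**Theorem 3.** *Consider two UHCIs that satisfy (5), (6) and H1 and have the same score on $X$.*

*(a) If both satisfy H2\*, they have the same hierarchy, the same fuzzy measures and the same marginal utilities.*

*(b) In all cases they have the same marginal utilities, and they become identical when their non-root Boolean nodes are merged, in any order.*

Part (b) applies to every pair of models covered by the original statement. The next result shows that the restriction in part (a) is unavoidable, and gives a class on which no correction is needed.

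**Corollary 1.** *If a UHCI satisfies H1 and H2 but not H2\*, then some UHCI on a different hierarchy satisfies H1 and H2 and has the same utilities and score. On the other hand, for models whose Möbius coefficients are all non-negative, Theorem 3 of Bresson et al. holds as printed.*

In particular, forbidding maxima as well as minima would not suffice, since the median of three values is also Boolean.

## 6 Conclusion and Perspectives

Formula (8) recovers the marginal utilities from the score, and formula (9) recovers the tree. The fuzzy measures then follow by evaluation at indicator vectors. Under H1, the only ambiguity comes from Boolean nodes, and merging them gives a canonical model with the same score. A learning procedure restricted to H1 can thus impose H2\* without losing any function.

Both formulas presuppose exact knowledge of the score. Their stability under noise, and the number of evaluations needed to apply them, are not addressed here.

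## A Proofs

### A.1 Utilities and Fuzzy Measures

**Proof of Lemma 1.** (a) Let $v$ and its child $c$ lie on the path from $r$ to $k$. In a context, each other child of $v$ has value 0 or 1, by (4). Let $S$ be the set of those with value 1. If $c$ has value $t\in[0,1]$, then by (1) the value of $v$ is
$$\mu_v(S)+t\,\big[\mu_v(S\cup\{c\})-\mu_v(S)\big].$$
Composing these affine maps along the path gives the first claim. The sets $S$ can be chosen independently so as to attain the maxima in (7), and then $\alpha=\Lambda_k$.

(b) By (1), $C_{\mu_v}$ is a continuous piecewise affine function of its argument $c$, with slopes in $[0,\lambda_c]$. Compose along the path from $r$ to $i$. $\square$

**Proof of Theorem 1.** Put $s=u_i(x_i)$. By (5) and the continuity of $\mathcal A$,
$$\Delta_i(x_i)=\max_{\mathbf b\in[0,1]^N}\big[\mathcal A(s,\mathbf b_{-i})-\mathcal A(\mathbf b)\big].$$
By monotonicity and Lemma 1(b), the bracket is at most $\mathcal A(s,\mathbf b_{-i})-\mathcal A(0,\mathbf b_{-i})\le\Lambda_is$. By Lemma 1(a), it equals $\Lambda_is$ when $b_i=0$ and $\mathbf b_{-i}$ is a suitable context. So $\Delta_i=\Lambda_iu_i$, and (8) follows from $\sup u_i=1$.

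Two models with the same score thus have the same utilities. By (5), their functions $\mathcal A$ and $\mathcal A'$ agree on a dense subset of $[0,1]^N$. They agree on the whole cube by continuity, and on $\mathbb R^N$ by (4).

Suppose that the hierarchies coincide, and let $k\in V$. Choose a context of $k$ with $\alpha>0$ in the first model. Lemma 1(a), applied to both models, gives $\alpha\mathcal A_k+\beta=\alpha'\mathcal A'_k+\beta'$ on $[0,1]^{\mathrm{Lf}(k)}$. Evaluating at $\mathbf 0$ and $\mathbf 1$ yields $\beta=\beta'$ and $\alpha=\alpha'$, so $\mathcal A_k=\mathcal A'_k$ there. For $S\subseteq\mathrm{Ch}(k)$, evaluating at the indicator vector of $\bigcup_{c\in S}\mathrm{Lf}(c)$ gives $\mu_k(S)=\mu'_k(S)$. $\square$

### A.2 The Hierarchy

**Proof of Lemma 2.** Each listed set is a hyperplane, because $g_c^\sigma$ and $g_d^\sigma$ are non-zero forms in disjoint sets of variables.

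*Every frontier is listed.* At a point outside the listed hyperplanes, linked nodes have distinct values, as one sees by taking a ranking that sorts the point. So each minimum with a non-zero coefficient in (2) is attained by one fixed child throughout a neighbourhood. By induction from the leaves, $\mathcal A$ is linear near the point. As finitely many hyperplanes cannot cover a non-empty relatively open subset of another hyperplane, there is no unlisted frontier.

*Every listed hyperplane is a frontier.* Let $c,d$ be linked children of $v$, and let $\sigma$ be a ranking. Take $S\subseteq\mathrm{Ch}(v)\setminus\{c,d\}$ minimal for inclusion such that $m_v(S\cup\{c,d\})\neq0$. Then
$$\begin{aligned}\delta&:=\mu_v(S\cup\{c,d\})-\mu_v(S\cup\{c\})-\mu_v(S\cup\{d\})+\mu_v(S)\\&=\sum_{R\subseteq S}m_v(R\cup\{c,d\})=m_v(S\cup\{c,d\})\neq0.\end{aligned}$$
Changing $\sigma$ at $v$ and at its ancestors does not affect $g_c^\sigma$ or $g_d^\sigma$. We may therefore assume that the order at $v$ begins with $S$, then $c$, then $d$. By (7), we may also assume that the product $W$ of the weights on the path from $r$ to $v$ is positive ($W=1$ if $v=r$).

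Let $\tau$ be $\sigma$ with $c$ and $d$ exchanged. The exchange adds $\delta$ to the weight of $c$, subtracts $\delta$ from that of $d$, and changes no other weight. Hence
$$g_r^\tau-g_r^\sigma=W\delta\,(g_c^\sigma-g_d^\sigma)\neq0.$$

There is a point $\mathbf a\in\mathbb R^N$, sorted by $\sigma$, at which $c$ and $d$ are the only siblings with equal values. Indeed, by (4), adding a constant to all coordinates in $\mathrm{Lf}(k)$ shifts every value in the subtree of $k$ by that constant. Working upwards from the leaves, we can thus give the children of each node any values we wish, without disturbing the comparisons already arranged.

The strict comparisons persist near $\mathbf a$. So, in a neighbourhood of $\mathbf a$, the function $\mathcal A$ equals $g_r^\sigma$ where $g_c^\sigma\ge g_d^\sigma$, and equals $g_r^\tau$ where $g_c^\sigma\le g_d^\sigma$. These two linear forms differ, so $\mathcal A$ is non-differentiable at all points of $\{g_c^\sigma=g_d^\sigma\}$ near $\mathbf a$. $\square$

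**Proof of Lemma 3.** The equation of a hyperplane is unique up to a non-zero factor. By Lemma 2, we therefore have $l\in B(i,j)$ if and only if there are linked nodes $c,d$ such that

1. $i,j\in\mathrm{Lf}(c)$ and $l\in\mathrm{Lf}(d)$;
2. some ranking gives positive weight to all nodes below $c$ on the paths to $i$ and $j$, and to all nodes below $d$ on the path to $l$.

Linked nodes satisfying condition 1 exist exactly when $l\in\partial k$. Given such nodes, condition 2 can be checked node by node, since the orders at different nodes are chosen independently. At any node other than $k$, it asks for at most one child to have positive weight, which is possible by (7). At $k$, it asks precisely that $(i,j)$ be active. $\square$

**Proof of Theorem 2.** By Lemma 3 with $i=j$, the edges of $G$ are the pairs $\{p,l\}$ with $p\in\mathrm{Lf}(c)$ and $l\in\mathrm{Lf}(d)$ for some linked $c,d$. By H1 and induction from the leaves, each set $\mathrm{Lf}(k)$ induces a connected subgraph of $G$. If such an edge has $p\in\mathrm{Lf}(k)$ and $l\notin\mathrm{Lf}(k)$, then $c$ cannot lie strictly below $k$. So $c$ is $k$ or an ancestor of $k$, and $l\in\partial k$. Hence $\mathrm{Lf}(k)$ is a connected component of $G$ with $\partial k$ deleted.

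By H1, $\partial k\neq\emptyset$ exactly when $k\neq r$. Lemma 3 now shows that the right side of (9) consists of the sets $\mathrm{Lf}(k)$, with $k\in V\setminus\{r\}$, for which some order on $\mathrm{Ch}(k)$ has at least two positive weights. The weights of an order are the increments of $\mu_k$ along a maximal chain from $\emptyset$ to $\mathrm{Ch}(k)$. At least two are positive exactly when $\mu_k$ takes a value in $(0,1)$ on that chain. Every subset lies on a maximal chain, so such an order exists exactly when $\mu_k$ is not Boolean. $\square$

**Proof of Theorem 3(a).** By Theorem 1, the two models have the same utilities and the same function $\mathcal A$, hence the same right side in (9). Under H2\*, the left side lists the leaf sets of all non-root internal nodes, so the hierarchies coincide. The FMs then coincide by Theorem 1. $\square$

### A.3 Boolean Nodes

**Proof of Lemma 4.** By (10), $\nu(R\cup Q)$ is $\mu_v(R\cup\{c\})$ if $\mu_c(Q)=1$, and $\mu_v(R)$ otherwise. So $\nu$ is an FM, with the same set of values as $\mu_v$.

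In an order on $\mathrm{Ch}(c)$ that sorts $\mathbf b$, a single child $e$ has weight 1, so $C_{\mu_c}(\mathbf b)=b_e$. The initial segment $\{q:b_q\ge t\}$ has measure 1 exactly when it contains $e$, that is, when $C_{\mu_c}(\mathbf b)\ge t$. The integrand of (3) at $v$ is therefore the same before and after merging, and so is the score.

Expanding (10) in Möbius coefficients shows that those of $\nu$ are $m_v(R)$ at $R$, and $m_v(R\cup\{c\})\,m_c(Q)$ at $R\cup Q$ for $Q\neq\emptyset$. Since $\mathcal S_c\ne\emptyset$, the number of non-zero coefficients at $v$ does not decrease, which preserves H2.

Under H1, the members of $\mathcal S_c$ cover $\mathrm{Ch}(c)$. So each child of $c$ inherits all the links of $c$, of which there is at least one, and the links among the other children of $v$ remain. The children of $v$ thus stay connected, which preserves H1. $\square$

**Proof of Theorem 3(b).** The utilities agree by Theorem 1. Each merge removes a node, so any sequence of merges, continued as long as possible, ends in a model satisfying H2\*. By Lemma 4, the score and H1 are preserved. So are (5) and (6), which concern only the utilities and the score. Part (a) applies to the two resulting models. $\square$

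**Proof of Corollary 1.** For the first claim, merge one non-root Boolean node and apply Lemma 4. For the second, note that the Möbius coefficients of a Boolean FM are integers with sum 1. If they are non-negative, exactly one is non-zero, contrary to H2. Hence H2 implies H2\* for such models, and Theorem 3(a) applies. $\square$
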